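\documentclass[11pt]{article}
\usepackage[letterpaper, total={6in, 8in}]{geometry}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{remark}{Remark}

\newcommand{\codeindent}{\hphantom{~~~~~}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bsig}{\boldsymbol{\sigma}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\err}{err}

\title{Learning Equilibria in Continuous-Space Stochastic Games Takes Quasi-Polynomially Many Samples}
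\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Markov decision problem on $[0,1]^d$ with Lipschitz costs and Wasserstein-Lipschitz transitions can be learned to accuracy $\epsilon$ from polynomially many samples. So can an equilibrium of a stochastic game with finitely many states. We show that these two facts cannot be combined. In general-sum Lipschitz games with discount factor $\beta$ and unobserved actions, the minimax sample complexity of a Markov $\epsilon$-equilibrium is
\[
\exp\Big((1+o(1))\,\frac{d\log^2(1/\epsilon)}{2\log(1/\beta)}\Big).
\]
A decentralized algorithm attains this rate, and no centralized algorithm with exact pointwise access to the model does better. With $\log(512/\beta)$ in the denominator, the lower bound extends to all history-dependent coarse correlated equilibria. If agents observe one another's actions and a public random signal, polynomially many samples suffice.
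\end{abstract}

\section{Introduction}

Stochastic games \cite{shapley} are the standard model for multi-agent reinforcement learning (MARL). When the state space is finite, their approximate equilibria can be learned from a number of samples that is polynomial in $1/\epsilon$. For correlated equilibria this can be done by simple algorithms in which no agent sees the actions of another \cite{jin,song}. Many control problems, however, have a continuous state.

For a single agent, the remedy is to quantize the state. This is justified as soon as the cost is continuous and the transition kernel is weakly continuous \cite{kara}, a condition mild enough to allow deterministic dynamics and noise without a density. Altabaa, Yongacoglu and Y\"uksel \cite{ayy} brought this approach to games with unobserved actions. Each of their agents runs quantized Q-learning while the others hold their policies fixed. Their analysis is asymptotic, and convergence to equilibrium is conditional on the structure of the game. It leaves a basic question: \emph{under the regularity that makes a single agent's problem easy, can decentralized agents learn an equilibrium of every game, and at what cost?}

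We answer this question under the Lipschitz form of weak continuity. Write $\ell=\log(1/\epsilon)$, and let $n(\epsilon)$ be the number of samples needed in the worst case to learn a Markov $\epsilon$-Nash equilibrium. We prove that
\begin{equation}\label{eq:main}
\log n(\epsilon)=\frac{d\,\ell^2}{2\log(1/\beta)}+O(\ell\log\ell).
\end{equation}
Thus learning is always possible, but no polynomial bound holds, even with two agents, two actions each, a scalar state and a fixed discount factor. Allowing memory and correlation does not change the order $\log n(\epsilon)=\Theta(\ell^2)$.

The reason is an amplification that has no single-agent counterpart. When an agent is nearly indifferent between two actions, its choice hardly affects its own value, but it can have a large effect on the value of another agent. That effect can in turn decide a near-tie one step earlier. A decision at time $t$ matters to an $\epsilon$-equilibrium once its stakes exceed about $\epsilon\beta^{-t}$, so it can magnify a difference between two states by a factor of about $\beta^t/\epsilon$. The product of these factors is the resolution at which the initial state must be known, and this gives \eqref{eq:main}.

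\subsection*{Contributions:}
\begin{itemize}
\item In Theorem~\ref{thm:upper}, we show that Algorithm~\ref{alg} learns a Markov $\epsilon$-Nash equilibrium of every Lipschitz game at the rate \eqref{eq:main}. Each agent observes only the state, its own actions and its own costs.
\item In Theorem~\ref{thm:main}, our main result, we show that this rate is optimal, including the leading constant. We also prove a lower bound of the same order for arbitrary history-dependent coarse correlated equilibria. Corollary~\ref{cor} shows that Markov equilibria require a number of samples exponential in $1/(1-\beta)$.
\item In Theorem~\ref{thm:observed}, we show that polynomially many samples suffice when actions are observed and public randomization is available. Hiding the actions therefore has a superpolynomial price.
\item In Theorem~\ref{thm:stationary}, we show that no finite sample bound holds for stationary policies that are near-equilibria from every initial state, the target in \cite{ayy}. This is so even among games that have an exact stationary equilibrium.
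\end{itemize}

\subsection*{Organization}
Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:background} fixes the model. Section~\ref{sec:upper} contains the algorithm and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:other} treats observed actions and stationary policies.

\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the maximum norm and $W_1$ for the associated Wasserstein distance. Total variation is normalized to lie in $[0,1]$, so it dominates $W_1$ on $[0,1]^d$. In a two-agent game, $j$ denotes the agent other than $i$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the number of agents, the action sets, $d$, $\beta$ and the Lipschitz constant $L$.

\section{Related Work}\label{sec:related}

For finite state spaces, polynomial sample bounds are known for Nash equilibria with a fixed number of agents \cite{subramanian}, and for correlated equilibria learned in a decentralized way \cite{jin,song}. The decentralized Q-learning algorithm of \cite{arslan}, which \cite{ayy} extends, has a finite-sample analysis in \cite{gao}. For one agent with a continuous state, see \cite{chow,sinclair,kara}.

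Positive results for general-sum games with infinitely many states use more than weak continuity. The approximation theorems of \cite{whitt,nowak,saldi} assume total variation continuity, a density, or setwise continuity. The authors of \cite{saldi} note that weak continuity suffices for teams and zero-sum games, whereas general-sum value functions can be irregular. The Wasserstein robustness bounds of \cite{subramanian} involve the Lipschitz constant of an equilibrium value or policy. The learning result of \cite{mavroforas} assumes Gaussian noise. Results with function approximation \cite{cui,wang} assume that one function class captures each agent's Bellman backups against all relevant policies of its opponents. The planner of \cite{kearns} needs no regularity, but it must call a simulator again at each state reached during play.

Known negative results are of a different kind. Stationary equilibria may fail to exist \cite{levy,levymclennan}, stationary coarse correlated equilibria are hard to compute \cite{dgz}, and independent no-regret learning faces computational barriers and statistical barriers that grow with the number of agents \cite{fgk}. General complexity measures for multi-agent learning are studied in \cite{ffgr}. We know of no earlier superpolynomial sample lower bound for Lipschitz games.

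We borrow several techniques. Learning one time step at a time, backwards, appears in \cite{bagnell,dgz}. Randomly shifted quantizers are classical \cite{gray}, and random rounding of estimates is the basic tool of replicable learning \cite{ilps,karbasi}. Signalling through payoffs is used in \cite{babichenko,boursier}. Letting one agent's choice set another's incentive is the idea behind the constructions in \cite{levy,dgz}. The proof of Theorem~\ref{thm:observed} adapts control with a guide from differential games \cite{krasovskii,averboukh}.

\section{Background on Stochastic Games}\label{sec:background}

There are $N\ge2$ agents, and the state space is $\X=[0,1]^d$. Agent $i$ has a finite action set $\U^i$ with at least two elements. The joint action set $\boldsymbol U$ has $A$ elements. The initial state has law $\mu$. At time $t$ the agents choose $\bu_t$, agent $i$ pays $c^i_t=c^i(x_t,\bu_t)\in[0,1]$, and $x_{t+1}\sim\T(\cdot|x_t,\bu_t)$. The discount factor is $\beta\in(0,1)$, and we put $B=1/(1-\beta)$.

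\begin{assumption}\label{ass}
For a given $L\ge1$ and all $i$, $\bu$, $x$, $x'$,
\[
|c^i(x,\bu)-c^i(x',\bu)|\le L\|x-x'\|,\qquad
W_1\big(\T(\cdot|x,\bu),\T(\cdot|x',\bu)\big)\le L\|x-x'\|.
\]
\end{assumption}

We call such a game \emph{$L$-Lipschitz}. For one agent, or for two agents in a zero-sum game, a step of value iteration maps a $\Lambda$-Lipschitz function to an $(L+\beta L\Lambda)$-Lipschitz function. Since $O(\ell)$ steps suffice, these problems are solved on grids of size polynomial in $1/\epsilon$.

As in \cite{ayy}, the information of agent $i$ at time $t$ is
\[
I^i_t=(x_0,u^i_0,c^i_0,\dots,x_{t-1},u^i_{t-1},c^i_{t-1},x_t).
\]
A \emph{policy} of agent $i$ chooses $u^i_t$ from $I^i_t$ and private randomness. A \emph{joint policy} $\bpi$ may also be correlated. It consists of a random seed $\omega$, independent of the dynamics, and measurable maps $u^i_t=f^i_t(I^i_t,\omega)$. It is a \emph{product} if it is a tuple of individual policies. It is \emph{Markov} if $\omega=(\omega_t)_{t\ge0}$ has independent components and $u^i_t$ depends only on $(t,x_t,\omega_t)$. Let
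\[
J^i(\bpi)=\E^{\bpi}_\mu\Big[\sum_{t\ge0}\beta^tc^i_t\Big],\qquad
\gap(\bpi)=\max_i\Big(J^i(\bpi)-\inf_{\gamma^i}J^i(\gamma^i,\bpi^{-i})\Big).
\]
The infimum is over all policies of agent $i$. They may use the whole history $I^i_t$, but not the seed.

\begin{defn}\label{def:eq}
A joint policy with $\gap(\bpi)\le\epsilon$ is an \emph{$\epsilon$-coarse correlated equilibrium} ($\epsilon$-CCE). If it is a product, it is an \emph{$\epsilon$-Nash equilibrium}. Requiring in addition that it be Markov gives the notions of \emph{Markov $\epsilon$-CCE} and \emph{Markov $\epsilon$-Nash equilibrium}.
\end{defn}

Of these four notions, Markov Nash is the most demanding and CCE the least. Correlated equilibria, and Nash equilibria with public randomization, are CCE.

\begin{defn}\label{def:learn}
Both of the following types of learner know $N$, the action sets, $d$, $L$, $\beta$ and $\epsilon$.
\begin{enumerate}
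\item \emph{Independent learners} play episodes that start from independent draws of $\mu$. Each agent knows its index and sees only the states, its own actions and its own costs. The agents may share random numbers drawn before play. At the end each outputs its own part of a joint policy. Every time step counts as one sample.
\item An \emph{oracle learner} is a centralized randomized algorithm that knows $\mu$. It queries states $x$ adaptively, and receives $c^i(x,\bu)$ and the measure $\T(\cdot|x,\bu)$ exactly, for all $i$ and $\bu$. It then outputs a joint policy. Every query counts as one sample.
\end{enumerate}
Given a type of learner and a notion of equilibrium, the \emph{sample complexity} $n(\epsilon)$ is the least number of samples with which some learner outputs such an $\epsilon$-equilibrium with probability at least $2/3$ in every $L$-Lipschitz game.
\end{defn}

An oracle learner can simulate independent learners with one query per time step. We therefore prove upper bounds for independent learners and lower bounds for oracle learners.

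\section{A Decentralized Algorithm for the Continuous-Space Setting}\label{sec:upper}

\subsection{Quantization of States and Values}

Equilibria of one-shot games cannot in general be selected continuously in the costs. Backward induction therefore produces discontinuous value functions, and Assumption~\ref{ass} says nothing about the integrals of such functions. We randomize the positions of the discontinuities, so that the value functions become Lipschitz on average.

If $\zeta$ is uniform on $[0,1)$, then
\begin{equation}\label{eq:round}
\PP\big(\lfloor v+\zeta\rfloor\ne\lfloor v'+\zeta\rfloor\big)\le|v-v'|.
\end{equation}
Hence, if $\xi$ is uniform on $[0,1)^d$, the quantizer $q(x)=\lfloor x/h+\xi\rfloor$ satisfies
\begin{equation}\label{eq:cut}
\PP\big(q(x)\ne q(x')\big)\le d\|x-x'\|/h.
\end{equation}
For $h\le1$ it has at most $(3/h)^d$ cells, each of diameter at most $h$.

We quantize twice. The state is quantized finely, to estimate a table of costs-to-go in each cell. The table is then rounded much more coarsely, and play depends only on the rounded table. Neighbouring cells thus tend to select the \emph{same} equilibrium. This second quantization yields the sharp constant in \eqref{eq:main}.

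\subsection{A Local Routine for One-Shot Games}

A \emph{table} is an array $G=(G^i(\bu))_{i,\bu}$, with norm $|G|=\sum_{i,\bu}|G^i(\bu)|$. Suppose the agents face an unknown table in a sequence of trials. When they play $\bu$, agent $i$ privately observes a number in $[0,B]$ whose conditional mean, given the past, is $G^i(\bu)$. A \emph{probe} is a run of trials with a fixed joint action. It is \emph{accurate} if each agent's average observation is within $\tau$ of its mean.

\begin{lemma}\label{lem:local}
Let $0<\tau\le\kappa\le1$ and $\delta\in(0,1)$, and let agent $i$ hold an offset $\zeta^i\in[0,1)$. There is a decentralized routine with $S=O(\log(2/\kappa))$ probes, each of $\lceil B^2\tau^{-2}\log(2NS/\delta)\rceil$ trials, with the following properties.
\begin{enumerate}
\item The first $A$ probes run through $\boldsymbol U$ in a fixed order and produce a table $\hat G$ of averages.
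\item With probability at least $1-\delta$, all probes are accurate.
\item If all probes are accurate, the agents output a $12N\kappa$-Nash equilibrium of $G$. It is a fixed function of the rounded table $R^i(\bu)=\kappa\lfloor\hat G^i(\bu)/\kappa+\zeta^i\rfloor$.
\end{enumerate}
\end{lemma}

\begin{proof}
Property 2 follows from the Azuma--Hoeffding inequality and a union bound. Assume that all probes are accurate; an agent that meets inconsistent data simply uses a default action. After the first $A$ probes, agent $i$ knows $R^i$, which is within $2\kappa$ of $G^i$ in every entry.

Say that $i$ \emph{hears} $k\ne i$ if $|R^i(\bu)-R^i(\bv)|>6\kappa$ for some $\bu,\bv$ that differ only in coordinate $k$. Form $\tilde R^i$ from $R^i$ by fixing at a default the action of every other agent that $i$ does not hear. Then $\tilde R^i$ is within $6N\kappa$ of $G^i$ in every entry. The \emph{record} of $i$ consists of $\tilde R^i$ and the set of agents it hears. It takes $O(\log(2/\kappa))$ bits.

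Agent $k$ broadcasts a bit as follows. There is one probe for each ordered pair $(\bu,\bv)$ differing only in coordinate $k$. In it the others play $\bu^{-k}$, while $k$ plays $u^k$ or $v^k$ according to the bit. An agent $i$ that hears $k$ looks at a pair witnessing this. Its average is within $3\kappa$ of exactly one of $R^i(\bu)$ and $R^i(\bv)$, so it recovers the bit. In each of $N-1$ rounds, every agent in turn broadcasts a fixed-length list of the records it knows. Agent $i$ then has the records of all agents reachable from $i$ in the directed graph of the relation ``hears''.

Treat the strongly connected components of this graph in an order in which each comes after those it hears. Given the mixed actions of the earlier components, the costs $\tilde R^i$ define a finite game among the members of the current one. Assign them its lexicographically smallest Nash equilibrium. The assignment of agent $i$ depends only on records reachable from $i$, so $i$ can compute it. The resulting profile is determined by $R$ and is a Nash equilibrium of $\tilde R$. It is therefore a $12N\kappa$-Nash equilibrium of $G$.
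\end{proof}

\subsection{The Algorithm and Its Guarantee}

Let $\epsilon\in(0,1)$, and let $H$ be the least integer with $\beta^HB\le\epsilon/4$. For $0\le t<H$, put
\begin{equation}\label{eq:params}
\begin{gathered}
\kappa_t=\min\Big\{1,\frac{\epsilon}{48NH\beta^t}\Big\},\qquad
\tau=\frac{\epsilon}{48NBH^2A^H},\qquad \Gamma=7dN^2A^2BL,\\
K_{H-1}=\Gamma,\qquad K_{t-1}=\frac{\Gamma K_t}{\kappa_t},\qquad
h_t=\frac{\tau}{K_t},\qquad \delta=\frac{\tau}{2K_0}.
\end{gathered}
\end{equation}
Let $T_0$ be the largest number of trials used by the local routine with parameters $(\tau,\kappa_t,\delta)$, over all $t$. Each exploration phase has $T=\lceil2T_0\tau^{-1}(3K_0/\tau)^d\rceil$ episodes of $H$ steps.

\begin{algorithm}[!htbp]
\caption{Backward Learning with Double Quantization (for agent $i$)}\label{alg}
\textbf{Set Parameters} as in \eqref{eq:params}

\textbf{Iterate} $t=H-1,\dots,0$ \quad (exploration phase $t$)

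\codeindent Take a shared uniform $\xi_t\in[0,1)^d$ and set $q_t(x)=\lfloor x/h_t+\xi_t\rfloor$

\codeindent Draw a private uniform $\zeta^i_t\in[0,1)$

\codeindent For each cell, open a local routine with parameters $(\tau,\kappa_t,\delta)$ and offset $\zeta^i_t$

\codeindent \textbf{Repeat} for $T$ episodes

\codeindent\codeindent At steps $s<t$, act uniformly at random

\codeindent\codeindent At step $t$, play the next trial of the routine of $q_t(x_t)$ (a default action if it is over)

\codeindent\codeindent At steps $t<s<H$, draw $u^i_s\sim\sigma^i_s(x_s)$

\codeindent\codeindent Give that routine the observation $\sum_{s=t}^{H-1}\beta^{s-t}c^i_s$

\codeindent \textbf{End}

\codeindent Let $\sigma^i_t(x)$ be the output of the routine of $q_t(x)$ (a default action if it is unfinished)

\textbf{End}

\textbf{Output} $\sigma^i_0,\dots,\sigma^i_{H-1}$, followed by a default action forever
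\end{algorithm}

\begin{theorem}\label{thm:upper}
In every $L$-Lipschitz game, independent learners using Algorithm~\ref{alg} output a Markov $\epsilon$-Nash equilibrium with probability at least $2/3$. The logarithm of the number of samples is at most
\[
\frac{d\,\ell^2}{2\log(1/\beta)}+O(\ell\log\ell).
\]
\end{theorem}

\begin{proof}
Let $\nu_t$ be the law of $x_t$ when all agents act uniformly at random, so that $\nu_{t+1}=A^{-1}\sum_{\bu}\int\T(\cdot|x,\bu)\nu_t(dx)$. By induction, the law of $x_t$ under any joint policy is at most $A^t\nu_t$. Define the costs-to-go of the output by $V_H=0$ and
\[
Q^i_t(x,\bu)=c^i(x,\bu)+\beta\int V^i_{t+1}\,d\T(\cdot|x,\bu),\qquad
V^i_t(x)=Q^i_t(x,\bsig_t(x)).
\]
These are random functions, and $\E$ below averages over the run of the algorithm. The table $Q_t(x)$ is determined before phase $t$, so it is independent of $(\xi_t,\zeta_t)$. In a cell $y$ with $\nu_t(y)>0$, the trials of phase $t$ have the mean table
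\[
G_y=\int Q_t(x)\,\nu_t(dx|y).
\]

\emph{Step 1: bad cells.} Imagine phase $t$ continued forever, with the state $x_t$ and the returns for every choice of $\bu_t$ drawn in advance for each episode. Every cell of positive mass then completes its routine. The tables $\hat G_y$ come from probes with predetermined actions, so $\zeta_t$ is independent of $(Q_t,\xi_t,(\hat G_y)_y)$.

Call a cell \emph{bad} if it has zero mass, if one of its probes is inaccurate, or if it is visited fewer than $T_0$ times in the first $T$ episodes. Let $p_t(x)$ be the probability that the cell of $x$ is bad, and let $P_t=\int p_t\,d\nu_t$. If $Z$ is binomial with parameters $(T,p)$, then
\[
p\,\PP(Z<T_0)\le p\,T_0\,\E\big[(Z+1)^{-1}\big]\le T_0/T.
\]
Summing over cells, and using $1\le K_t\le K_0$ and $d\ge1$, we get
\begin{equation}\label{eq:bad}
P_t\le\delta+\frac{T_0}{T}\Big(\frac{3K_t}{\tau}\Big)^d\le\frac{\tau K_t}{K_0}.
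\end{equation}

\emph{Step 2: Lipschitz continuity on average.} We construct deterministic bounded measurable functions $\psi_t\ge0$ such that, for all $x,x'$,
\begin{equation}\label{eq:meanlip}
\E|Q_t(x)-Q_t(x')|\le K_t\|x-x'\|+\psi_t(x)+\psi_t(x'),
\end{equation}
and we show that $E_t:=\int\psi_t\,d\nu_t\le H\tau$. For $t=H-1$, take $\psi_t=0$.

Suppose \eqref{eq:meanlip} holds at some $t\ge1$. Let $\psi_t(y)$ denote the $\nu_t$-average of $\psi_t$ over a cell $y$, taken to be zero if $y$ has no mass. Let $\bar\psi_t(x)=\E\,\psi_t(q_t(x))$, so that $\int\bar\psi_t\,d\nu_t=E_t$. Fix $x,x'$, with cells $y,y'$. If both cells have positive mass, integrating \eqref{eq:meanlip} over them gives
\[
\E\big[\,|G_y-G_{y'}|\;\big|\;\xi_t\big]\le K_t\|x-x'\|+2\tau+\psi_t(y)+\psi_t(y').
\]

Suppose that neither cell is bad and that $\bsig_t(x)\ne\bsig_t(x')$. Then $y\ne y'$, the tables $\hat G_y,\hat G_{y'}$ are within $NA\tau$ of $G_y,G_{y'}$, and by Lemma~\ref{lem:local} the two rounded tables differ. Only the last of these three events involves $\zeta_t$. By \eqref{eq:round}, its conditional probability is at most $|\hat G_y-\hat G_{y'}|/\kappa_t$. Using \eqref{eq:cut} for the event $y\ne y'$, we obtain
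\begin{align*}
&\PP\big(\bsig_t(x)\ne\bsig_t(x')\big)-p_t(x)-p_t(x')\\
&\qquad\le\frac1{\kappa_t}\Big(K_t\|x-x'\|+\frac{d\|x-x'\|}{h_t}(2NA+2)\tau+\bar\psi_t(x)+\bar\psi_t(x')\Big)\\
&\qquad\le\frac1{\kappa_t}\Big(5dNAK_t\|x-x'\|+\bar\psi_t(x)+\bar\psi_t(x')\Big).
\end{align*}
Also $\sum_i|V^i_t(x)-V^i_t(x')|\le|Q_t(x)-Q_t(x')|+NB\,\I\{\bsig_t(x)\ne\bsig_t(x')\}$. With $\tilde\psi_t=\psi_t+NB(p_t+\bar\psi_t/\kappa_t)$, it follows that
\[
\E\sum_i|V^i_t(x)-V^i_t(x')|\le6dN^2AB\,\frac{K_t}{\kappa_t}\|x-x'\|+\tilde\psi_t(x)+\tilde\psi_t(x').
\]

For each $\bu$, integrate this bound against an optimal coupling of the two transition laws in Assumption~\ref{ass}. The coupling does not depend on the run of the algorithm, so Fubini's theorem applies. Adding the cost terms gives \eqref{eq:meanlip} at $t-1$, with
\[
\psi_{t-1}(x)=\sum_{\bu}\int\tilde\psi_t\,d\T(\cdot|x,\bu),\qquad
E_{t-1}=A\int\tilde\psi_t\,d\nu_t\le\frac{\Gamma}{\kappa_t}(E_t+P_t).
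\]
By \eqref{eq:bad}, $E_{t-1}/K_{t-1}\le E_t/K_t+\tau/K_0$. Hence $E_t\le H\tau K_t/K_0\le H\tau$ for all $t$.

\emph{Step 3: the equilibrium gap.} For $x$ in a cell $y$, let $Z_t(x)=B$ if $y$ is bad, and $Z_t(x)=2|Q_t(x)-G_y|$ otherwise. By Lemma~\ref{lem:local}, for all $i$, $x$ and $u^i$,
\[
V^i_t(x)-Q^i_t\big(x,u^i,\bsig^{-i}_t(x)\big)\le12N\kappa_t+Z_t(x).
\]
Integrating \eqref{eq:meanlip} within each cell and using \eqref{eq:bad},
\[
\E\int Z_t\,d\nu_t\le2(\tau+2E_t)+BP_t\le7BH\tau.
\]
By telescoping, the gain of any deviation of agent $i$ over the first $H$ steps is the expectation, under that deviation, of $\sum_{t<H}\beta^t(V^i_t(x_t)-Q^i_t(x_t,\bu_t))$. The later steps contribute at most $\beta^HB$. Therefore
\[
\gap(\bsig)\le\beta^HB+\sum_{t<H}12N\beta^t\kappa_t+A^H\sum_{t<H}\int Z_t\,d\nu_t.
\]
The first two terms are at most $\epsilon/4$ each. The third has mean at most $\epsilon/6$, so it exceeds $\epsilon/2$ with probability at most $1/3$.

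\emph{Step 4: the number of samples.} We have $H=O(\ell)$ and $\log(1/\tau)=O(\ell)$. Moreover,
\[
\log K_0\le\sum_{t\ge1}\big(\ell-t\log(1/\beta)\big)^++O(H\log H)\le\frac{\ell^2}{2\log(1/\beta)}+O(\ell\log\ell).
\]
So $\log T_0=O(\ell)$, and the number of samples $H^2T$ has logarithm $d\log K_0+O(\ell)$.
\end{proof}

\begin{remark}
If the kernel is $L$-Lipschitz in total variation, then \eqref{eq:meanlip} holds with $\psi_t=0$ and $K_t=NAL(1+B)$ for all $t$. With these values of $K_t$, the algorithm uses polynomially many samples. The lower bounds below thus reflect the difference between weak and strong continuity of the kernel.
\end{remark}

\section{Lower Bounds and the Exact Rate}\label{sec:lower}

It suffices to construct $1$-Lipschitz games with two agents and actions $\{0,1\}$. Further agents can be given constant costs and no influence, and further actions can be copies of action $0$.

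\subsection{Chain Games}

Fix an integer $H\ge2$ and $r\in(0,1)$. For $0\le t<H$, put
\[
w=\frac1{6(H+1)(H+2)},\qquad m_t=\frac{r^{H-1-t}}{16},\qquad \rho_H=w,\qquad\rho_t=2m_t\rho_{t+1}.
\]
Let
\begin{equation}\label{eq:M}
M=\Big\lfloor\frac1{8d\rho_0}\Big\rfloor\ge\Big\lfloor\frac{8^{H-1}r^{-H(H-1)/2}}{d}\Big\rfloor.
\end{equation}
We assume $M\ge1$, since otherwise the bounds below are trivial.

The initial law $\mu$ is uniform on $[0,\frac12]^d$. Divide this set into $M^d$ equal cubes and give cube $k$ a sign $\theta_k\in\{-1,1\}$. The signs are the only unknown part of the game. On cube $k$, let
\[
\phi(x)=\min\{1,\operatorname{dist}(x,\text{boundary of the cube})/\rho_0\},\qquad g(x)=m_0\theta_k\phi(x).
\]
Let $g=0$ elsewhere. Then $g$ is $(m_0/\rho_0)$-Lipschitz. The cubes have side at least $4d\rho_0$, so $\bar\phi:=\int\phi\,d\mu\ge(1-\frac1{2d})^d\ge\frac12$.

After time $0$, play moves through finitely many points of the first coordinate axis. Put $o_0=\frac12$ and $o_{t+1}=o_t+D_t$, where $D_t=6w(H+1-t)$. Then $o_{H+1}=1$. For $1\le t\le H$, \emph{block $t$} consists of the four points
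\[
[t,s,z]=o_t+\rho_ts+2wz,\qquad s,z\in\{0,1\}.
\]
Let $\Lambda_t(\alpha,\lambda)$ be the law that gives $[t,s,z]$ the mass
\begin{equation}\label{eq:law}
\tfrac14\big(1+2\alpha(2s-1)+2\lambda(2z-1)\big).
\end{equation}
Under it, $s$ has mean $\frac12+\alpha$ and $z$ has mean $\frac12+\lambda$.

A \emph{chain game} is specified by functions $\chi(\bu)\in[0,2]$ and $\lambda_t(\bu)\in[0,2w]$, and by costs on the blocks. These costs must lie in $[\frac12-2w,\frac12+w]$, change by at most $w$ between consecutive points of a block, and be independent of $s$ when $t<H$. The rest of the model is as follows.
\begin{itemize}
\item If the first coordinate of $x$ is at most $\frac12$, both costs are $\frac12$ and the next state has law $\Lambda_1(g(x)u^1,0)$.
\item From $[t,s,z]$ with $t<H$, the next state has law $\Lambda_{t+1}(s\,m_t\chi(\bu),\lambda_t(\bu))$.
\item From block $H$ the state moves to $o_{H+1}$, which is absorbing and has costs $\frac12$.
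\item If the first coordinate of $x$ is at least $\frac12$, the costs and the kernel depend only on that coordinate. They are interpolated linearly between consecutive points among $o_0$, the blocks and $o_{H+1}$. For the kernel this means taking mixtures.
\end{itemize}
Thus actions influence the next value of $s$ only when the current value is $s=1$.

\begin{lemma}\label{lem:lip}
Every chain game is $1$-Lipschitz.
\end{lemma}

\begin{proof}
On the half of $\X$ where the first coordinate is at most $\frac12$, the kernels at $x$ and $x'$ are within $W_1$-distance $\rho_1|g(x)-g(x')|\le\|x-x'\|$. The definitions on the two halves agree on their common face, where $g=0$. On the other half it suffices to compare consecutive interpolation points.

The gaps within block $t$ are $\rho_t$, $2w-\rho_t$ and $\rho_t$, where $\rho_t\le w$. For $t<H$, two kernels from this block differ by moving mass at most $2m_t$ over a distance $\rho_{t+1}$, which costs at most $\rho_t$. The costs change only across the middle gap, whose length is at least $w$. In block $H$ the kernel is constant and all gaps equal $w$.

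Regard $o_0$ and $o_{H+1}$ as blocks $0$ and $H+1$. The gap between blocks $t$ and $t+1$ is at least $D_t-3w\ge3w$, which bounds any change of cost. The kernels at its two ends coincide if $t=H$. Otherwise they are supported on blocks $t+1$ and $t+2$, so their distance is at most $D_{t+1}+3w=D_t-3w$.
\end{proof}

Define a reference policy $u^*$ by $u^*(x_0)=\I\{g(x_0)>0\}$ and $u^*([t,s,z])=s$. For a joint policy $\bpi$, let
\[
\err(\bpi)=\E^{\bpi}_\mu\big[\phi(x_0)\,\I\{u^1_0\ne u^*(x_0)\}\big].
\]

\begin{lemma}\label{lem:count}
Fix all data of a chain game except the signs. Suppose that, for every choice of signs, an oracle learner outputs $\bpi$ with $\err(\bpi)\le1/16$ with probability at least $2/3$. Then it uses $n\ge M^d/6$ queries.
\end{lemma}

\begin{proof}
Choose the signs independently and uniformly. A query reveals at most one of them. Given the learner's observations and output, the others remain uniform. The output fixes the law of $u^1_0$ given $x_0$, so $\E\err(\bpi)\ge\frac12\bar\phi\,(1-n/M^d)$. On the other hand, $\err(\bpi)\le\bar\phi$ always, and $1/16\le\bar\phi/8$. So $\E\err(\bpi)\le(\frac13+\frac23\cdot\frac18)\bar\phi=\frac5{12}\bar\phi$. Comparing the two bounds proves the claim.
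\end{proof}

It remains to choose the data so that every approximate equilibrium has small error.

\subsection{Markov Equilibria}

Take $r=\beta$, $\chi(\bu)=u^1+u^2$ and $\lambda_t=0$. With $k_t=\beta wm_t/4$, let
\[
c^i([t,s,z],\bu)=\tfrac12+k_tu^i-wu^j\quad(t<H),\qquad c^i([H,s,z],\bu)=\tfrac12-ws.
\]
Action $1$ costs an agent little and helps the other agent a great deal.

\begin{prop}\label{prop:markov}
In this game, if $\epsilon\le\beta^Hw/1024$, then every Markov $\epsilon$-CCE satisfies $\err(\bpi)\le1/16$.
\end{prop}

\begin{proof}
The costs and the kernel are affine in $(u^1,u^2)$. Hence the values of a Markov joint policy, and of Markov deviations from it, depend only on each agent's marginal action law at each state. We may therefore assume that $\bpi$ is a product.

The bit $z_t$ is a fair coin, independent of $s_t$ and of the past. Let $p^i_t(s)$ be the probability that agent $i$ plays $1$ at $[t,s,z]$, and let $V^i_t(s)$ be its cost-to-go there, both averaged over $z$. Put $\Delta^i_t=V^i_t(0)-V^i_t(1)$. Then $\Delta^i_H=w$. For $1\le t<H$,
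\begin{equation}\label{eq:Vmarkov}
V^i_t(s)=C^i_t+k_tp^i_t(s)-wp^j_t(s)-\beta s\,m_t\big(p^1_t(s)+p^2_t(s)\big)\Delta^i_{t+1},
\end{equation}
where $C^i_t$ does not depend on $s$.

We show by backward induction that $\Delta^i_t\ge w/2$ for both agents. Suppose this holds at $t+1$, so that $\beta m_t\Delta^i_{t+1}\ge2k_t$. Let agent $i$ deviate to $u^*$ at step $t$ only. Each value of $s_t$ has probability at least $1/4$, so the deviation gains at least
\[
\tfrac14\beta^tk_t\big(p^i_t(0)+1-p^i_t(1)\big).
\]
Since $\beta^tk_t=\beta^Hw/64\ge16\epsilon$, we get $p^i_t(1)-p^i_t(0)\ge3/4$ for both agents. By \eqref{eq:Vmarkov}, $\Delta^i_t\ge\frac34w-k_t\ge w/2$. This completes the induction.

Finally, by deviating to $u^*$ at step $0$ only, agent $1$ gains $\beta\Delta^1_1m_0\err(\bpi)\ge32\epsilon\err(\bpi)$. So $\err(\bpi)\le1/32$.
\end{proof}

\subsection{Equilibria with Memory and Correlation}

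The last argument fails for general joint policies, for two reasons. First, an agent can infer the other's action from its own cost, and then reward or punish it. Second, a deviating agent loses access to the seed, so it cannot deviate at just one step.

In the next game, each agent's cost depends only on the state and on its own action. The agents affect each other's costs through the noisy public bit $z$. The large influence belongs to agent $2$, who has so little at stake that it cannot be rewarded or punished effectively. We test equilibrium against a single deviation, namely playing $u^*$ throughout.

Take $r=\beta/512$, $b=\beta w^2$ and $a_t=\beta bm_t/8$. Let
\[
\chi(\bu)=u^1,\qquad\lambda_t(\bu)=wu^2+\frac{a_t}{\beta w}\,\I\{u^1=u^2\}.
\]
Note that $a_t/(\beta w)\le\min\{w,m_t\}$. The costs at $[t,s,z]$ are
\[
\begin{array}{lll}
c^1=\frac12-wz+4a_tu^1,&\quad c^2=\frac12-wz+bu^2,&\quad\text{if }t<H,\\[3pt]
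c^1=\frac12-wz-bs,&\quad c^2=\frac12-wz,&\quad\text{if }t=H.
\end{array}
\]
These data define a chain game.

\begin{prop}\label{prop:general}
In this game, if $\epsilon\le\beta w^2r^H$, then every $\epsilon$-CCE satisfies $\err(\bpi)\le1/16$.
\end{prop}

\begin{proof}
Fix the seed, and let $f=(f^1,f^2)$ be the resulting pair of deterministic policies. An agent's cost reveals nothing beyond the state and its own action. By induction on $t$, the action that $f^i$ prescribes at time $t$ is therefore a function of $(x_0,\dots,x_t)$, and this function does not depend on the other agent's policy. We prove that
\begin{equation}\label{eq:key}
\big[J^1(f)-J^1(u^*,f^2)\big]+\big[J^2(f)-J^2(f^1,u^*)\big]\ge\beta bm_0\err(f).
\end{equation}
Averaging \eqref{eq:key} over the seed gives $2\epsilon\ge\beta bm_0\err(\bpi)=32\beta w^2r^H\err(\bpi)$, as required.

\emph{Step 1: rewriting the costs.} Below, sums run over $1\le t<H$, and $\simeq$ means equality up to an additive constant that does not depend on the policies. We have $\E z_1=\frac12$ and $\E z_{t+1}=\frac12+\E\lambda_t(\bu_t)$. Substituting these,
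\begin{align*}
J^1&\simeq\sum_t\beta^t\,\E\big[4a_tu^1_t-bu^2_t+a_t\I\{u^1_t\ne u^2_t\}\big]-\beta^Hb\,\E s_H,\\
J^2&\simeq\sum_t\beta^ta_t\,\PP(u^1_t\ne u^2_t).
\end{align*}
Define $\Delta_H=b$ and $\Delta_t=b-4a_t+\beta m_t\Delta_{t+1}$. By induction, $\Delta_t\ge b$ and $\beta m_t\Delta_{t+1}\ge8a_t$. We have $\E s_1=\frac12+\E[g(x_0)u^1_0]$ and $\E s_{t+1}=\frac12+m_t\E[s_tu^1_t]$. Add $\sum_{k=1}^H\beta^k\Delta_k\E s_k$ to $J^1$, and subtract the same sum written by means of these identities. With $e^i_t=|u^i_t-s_t|$, the result is
\begin{equation}\label{eq:J1}
J^1\simeq\beta\Delta_1m_0\err+\sum_t\beta^t\,\E\big[\eta_t(s_t)e^1_t-b(u^2_t-s_t)+a_t\I\{u^1_t\ne u^2_t\}\big].
\end{equation}
Here $\eta_t(0)=4a_t$ and $\eta_t(1)=\beta m_t\Delta_{t+1}-4a_t\ge4a_t$. We also used the identity $-gu^1_0=|g|\,\I\{u^1_0\ne u^*\}-\max\{g,0\}$.

\emph{Step 2: changes of measure.} Fix a history of states. The probability of its transition at step $k$ is given by \eqref{eq:law}, where the bracket is at least $\frac12$. Changing $u^1_k$ changes the bracket by at most $4m_k$. It therefore multiplies the probability by a factor within $8m_k$ of $1$. Since $\sum_{k<t}8m_k\le16m_{t-1}\le1$, the laws of $(x_0,\dots,x_t)$ satisfy
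\begin{equation}\label{eq:lr1}
\Big|\frac{d\PP^{(u^*,f^2)}}{d\PP^f}-1\Big|\le\exp(16m_{t-1})-1\le32m_{t-1}=\frac{a_t}{2b}.
\end{equation}
Changing $u^2_k$ changes the bracket by at most $4w$. Hence
\begin{equation}\label{eq:lr2}
\frac{d\PP^{(f^1,u^*)}}{d\PP^f}\le(1+8w)^H\le2.
\end{equation}

\emph{Step 3: the two deviations.} We have $\I\{u^1_t\ne u^2_t\}=|e^1_t-e^2_t|\ge e^2_t-e^1_t$. Let $F_t=a_te^2_t-b(u^2_t-s_t)$, so that $|F_t|\le2be^2_t$. The integrand in \eqref{eq:J1} is at least $3a_te^1_t+F_t$ under $f$, and it equals $F_t$ under $(u^*,f^2)$. In both cases $F_t$ is the same function of the state history. So \eqref{eq:lr1} gives
\[
J^1(f)-J^1(u^*,f^2)\ge\beta bm_0\err(f)+\sum_t\beta^ta_t\,\E^f\big[3e^1_t-e^2_t\big].
\]
Under $(f^1,u^*)$, the two actions differ exactly when $e^1_t=1$. By \eqref{eq:lr2}, this has probability at most $2\E^fe^1_t$. Hence
\[
J^2(f)-J^2(f^1,u^*)\ge\sum_t\beta^ta_t\,\E^f\big[e^2_t-3e^1_t\big].
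\]
Adding the last two inequalities proves \eqref{eq:key}.
\end{proof}

\subsection{The Sample Complexity}

\begin{theorem}\label{thm:main}
Fix $N\ge2$, action sets with at least two elements, $d\ge1$, $L\ge1$ and $\beta\in(0,1)$. For either type of learner in Definition~\ref{def:learn}, the following hold as $\epsilon\to0$.
\begin{enumerate}
\item For Markov $\epsilon$-Nash equilibrium and for Markov $\epsilon$-CCE,
\[
\log n(\epsilon)=\frac{d\,\ell^2}{2\log(1/\beta)}+O(\ell\log\ell).
\]
\item For $\epsilon$-Nash equilibrium and for $\epsilon$-CCE, with arbitrary dependence on the history,
\[
\frac{d\,\ell^2}{2\log(512/\beta)}-O(\ell\log\ell)\le\log n(\epsilon)\le\frac{d\,\ell^2}{2\log(1/\beta)}+O(\ell\log\ell).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:upper}. For the lower bounds, take the largest $H$ allowed by Proposition~\ref{prop:markov} or Proposition~\ref{prop:general}, with $r=\beta$ or $r=\beta/512$ respectively. Since $\log(1/w)=O(\log H)$, in both cases $H\log(1/r)=\ell-O(\log\ell)$. Lemmas~\ref{lem:lip} and~\ref{lem:count} give $n(\epsilon)\ge M^d/6$. By \eqref{eq:M},
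\[
\log n(\epsilon)\ge\frac d2H(H-1)\log(1/r)-O(1)\ge\frac{d\,\ell^2}{2\log(1/r)}-O(\ell\log\ell).\qedhere
\]
\end{proof}

The difficulty is not confined to very small $\epsilon$.

\begin{cor}\label{cor}
Let $d=L=1$, $\beta\ge\frac12$ and $\epsilon\le10^{-6}(1-\beta)^2$. Learning a Markov $\epsilon$-CCE requires at least $8^{1/(1-\beta)}/48$ oracle queries.
\end{cor}

\begin{proof}
Take $H=\lceil B\rceil$. Then $\beta^H\ge1/8$ and $w\ge1/(30B^2)$, so Proposition~\ref{prop:markov} applies. By \eqref{eq:M}, $M\ge8^{H-1}$, and Lemma~\ref{lem:count} gives the bound.
\end{proof}

\section{Observed Actions and Stationary Policies}\label{sec:other}

\subsection{Games with Observed Actions}

Suppose now that after each step all agents observe the joint action, and that they have public random numbers. A deviating agent observes both as well. Public random numbers were already allowed in part 2 of Theorem~\ref{thm:main}, so the only new resource is the observation of actions. By a \emph{generative sample} we mean the costs and one draw of the next state at a chosen pair $(x,\bu)$. An oracle query provides this and more.

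\begin{theorem}\label{thm:observed}
With observed actions and public randomization, an $\epsilon$-Nash equilibrium of any $L$-Lipschitz game can be found, with probability at least $2/3$, from $\epsilon^{-O(1)}$ generative samples. For $L=1$, it suffices to use $C(B^2/\epsilon)^{3d+2}$ samples, where $C$ depends only on $d$ and $A$.
\end{theorem}

\begin{proof}
Let $1/\delta$ be an integer and $\mathbb Y=\X\cap\delta\mathbb Z^d$. Round states to $\mathbb Y$ by $q(x)=\delta\lfloor x/\delta+\xi\rfloor$, with a fresh public uniform $\xi$ at each use. Let $p(\cdot|x,\bu)$ be the law of the rounded next state. By \eqref{eq:cut}, it is $(dL/\delta)$-Lipschitz in $x$ in total variation. It is also within $\delta$ of $\T(\cdot|x,\bu)$ in $W_1$.

Take a net of radius $\delta^2/(2dL)$ with $O(\delta^{-2d})$ points. The empirical law of $n$ draws on $\mathbb Y$ has expected total variation error at most $\sqrt{|\mathbb Y|/n}$. By McDiarmid's inequality and a union bound, $O(\delta^{-d-2})$ draws for each net point and joint action make all these errors at most $\delta/2$, with probability at least $2/3$. Assume this event, and let $\hat p(\cdot|x,\bu)$ be the estimate at the nearest net point. Then $\hat p$ is within $\delta$ of $p$ in total variation everywhere, and so
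\begin{equation}\label{eq:phat}
W_1\big(\hat p(\cdot|x,\bu),\hat p(\cdot|y,\bu)\big)\le L\|x-y\|+4\delta.
\end{equation}
Read the costs on $\mathbb Y$. By Fink's theorem \cite{fink}, the finite game with states $\mathbb Y$, costs $c^i$ and kernel $\hat p$ has a stationary product policy $\bsig$ that is a Nash equilibrium from every state. Let $v^i:\mathbb Y\to[0,B]$ be its values.

The agents keep a public guide state $y_t$, starting from $y_0=q(x_0)$, and play $\bsig(y_t)$. After observing $\bu_t$ and $x_{t+1}$, they take an optimal coupling of $\hat p(\cdot|x_t,\bu_t)$ and $\hat p(\cdot|y_t,\bu_t)$. They draw $y_{t+1}$ from the conditional law of its second coordinate given that the first equals $q(x_{t+1})$, choosing arbitrarily if that value has no mass.

Whatever actions are played, the conditional law of $(q(x_{t+1}),y_{t+1})$ given the past and $\bu_t$ is within $\delta$ of this coupling in total variation. This has two consequences. First, \eqref{eq:phat} gives
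\[
\E\|x_{t+1}-y_{t+1}\|\le L\,\E\|x_t-y_t\|+6\delta,
\]
so $\E\|x_t-y_t\|\le6\delta(t+1)L^t$. Second, under any deviation of agent $i$,
\[
\E\big[c^i(y_t,\bu_t)+\beta v^i(y_{t+1})-v^i(y_t)\big]\ge-B\delta,
\]
while the same expectation is at most $B\delta$ if $i$ does not deviate. Summing over $t$, a deviation gains at most
\[
2B^2\delta+2\sum_{t\ge0}\beta^t\min\{1,6\delta(t+1)L^{t+1}\}.
\]
For $L=1$ this is at most $14B^2\delta$, and we take $1/\delta=\lceil14B^2/\epsilon\rceil$. For general $L$, the terms beyond some $t=O(\ell)$ contribute at most $\epsilon/2$, and $\delta=\epsilon^{O(1)}$ controls the rest. The number of samples is $O(\delta^{-3d-2})$.
\end{proof}

The coupling depends on the joint action actually played, which is why the construction needs observed actions. It also needs memory. Part 1 of Theorem~\ref{thm:main} remains true for Markov policies when actions are observed, because its lower bound uses only Markov deviations.

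\subsection{Stationary Equilibria}

Following \cite{ayy}, call a stationary product policy a \emph{stationary $\epsilon$-equilibrium} if no agent can gain more than $\epsilon$ by deviating, from any initial state. Under this requirement, discounting no longer limits the length of a chain of amplifications.

\begin{theorem}\label{thm:stationary}
Let $\epsilon_0=\beta/4096$. Consider the $1$-Lipschitz games on $[0,1]$, with two agents and two actions each, that have a deterministic stationary equilibrium and satisfy $\T(\cdot|x,\bu)\ge\frac14\mathrm{Leb}$. No oracle learner with a bounded number of queries finds a stationary $\epsilon_0$-equilibrium with probability at least $2/3$ in all of them.
\end{theorem}

\begin{proof}
Let $m=1/16$, $b=1/4$ and $a=\beta mb/4$, so that $\epsilon_0=a/16$. Let $\varphi:[0,1]\to[0,1]$ be $8$-Lipschitz, with $\varphi(0)=0$ and $\varphi=1$ on $[\frac34,1]$. With $\psi(x)=\min\{1,7-8x\}$, define a $1$-Lipschitz game by
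\begin{align*}
c^i(x,\bu)&=\tfrac12+a\psi(x)u^i-bu^j,\\
\T(\cdot|x,\bu)&=\tfrac14\mathrm{Leb}+\big(\tfrac34-m(u^1+u^2)\big)\delta_0+m(u^1+u^2)\delta_{\varphi(x)}.
\end{align*}
For a stationary product policy, let $p^i(x)$ be the probability of action $1$. Let $\Delta^i(x)$ be the cost-to-go from $0$ minus the cost-to-go from $x$. Then
\begin{equation}\label{eq:stat}
\begin{split}
\Delta^i(x)={}&b\big(p^j(x)-p^j(0)\big)-a\big(\psi(x)p^i(x)-p^i(0)\big)\\
&+\beta m\big(p^1(x)+p^2(x)\big)\Delta^i(\varphi(x)).
\end{split}
\end{equation}
The one-step gain from playing $1$ rather than $0$ at $x$ is $G^i(x)=\beta m\Delta^i(\varphi(x))-a\psi(x)$.

\emph{An exact equilibrium.} Let $Z$ be the set of states whose orbit under $\varphi$ reaches $0$. Both $Z$ and its complement are invariant under $\varphi$, and $Z\subset[0,\frac34)$. Let both agents play $0$ on $Z$ and $1$ elsewhere. By \eqref{eq:stat}, $\Delta^i=0$ on $Z$. Iterating \eqref{eq:stat} gives $\Delta^i\ge b-a\ge b/2$ off $Z$. So $G^i=-a$ on $Z$ and $G^i\ge a$ off $Z$, and this policy is an equilibrium.

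\emph{Approximate equilibria.} In a stationary $\epsilon_0$-equilibrium, $(1-p^i)G^i\le a/16$ and $-p^iG^i\le a/16$ at every state. If $\varphi(x)=0$, then $G^i(x)=-a$ and so $p^i(x)\le1/16$. This applies to $x=0$. At the fixed point $x=1$, \eqref{eq:stat} then gives $\Delta^i(1)\ge-b/8$. Hence $G^i(1)\ge a/2$ and $p^i(1)\ge7/8$. A second use of \eqref{eq:stat} gives $\Delta^i(1)\ge b/2$.

If $\Delta^i(\varphi(x))\ge b/2$ for both agents, then $G^i(x)\ge a$. So $p^i(x)\ge15/16$ and $\Delta^i(x)\ge\frac78b-a\ge b/2$. By induction, $p^i(x)\ge7/8$ whenever the orbit of $x$ reaches $1$.

\emph{The hard family.} Let $\rho=8^{-k}$ for an integer $k\ge1$. Let $\varphi_0$ be piecewise linear, with values $0,1,\rho,\rho,1,1$ at the points $0,\frac18,\frac14,\frac12,\frac34,1$. Every orbit that starts in $[\frac14,\frac12]$ passes through $\rho,8\rho,\dots,1$. So, on $\varphi_0$, a successful learner outputs $p^1\ge7/8$ on that whole interval with probability at least $2/3$.

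Split the interval into $1/\rho$ pieces of length $\rho/4$. If the learner makes at most $n$ queries, the interior of some piece is queried with probability at most $n\rho$. Let $\bar x$ be its midpoint and put $\varphi_1(x)=\min\{\varphi_0(x),8|x-\bar x|\}$. This differs from $\varphi_0$ only inside that piece, and it forces $p^1(\bar x)\le1/16$. So the learner fails on $\varphi_1$ with probability at least $2/3-n\rho$. Hence $n\ge8^k/3$ for every $k$.
\end{proof}

\begin{remark}
These games satisfy the continuity and recurrence assumptions of \cite{ayy} for every quantizer whose cells have positive length. In the game $\varphi_0$, any stationary $\epsilon_0$-equilibrium treats the state $0$ differently from each of $8^{-1},8^{-2},\dots$. So no stationary policy based on a uniform quantizer is an $\epsilon_0$-equilibrium, however fine the quantizer. Near-optimality of a fine quantizer against \emph{fixed} opponents does not carry over when all agents refine their quantizers together.
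\end{remark}

\section{Conclusion}

We determined the sample complexity of equilibrium learning in Lipschitz stochastic games with unobserved actions. It is $\exp(\Theta(\log^2(1/\epsilon)))$ for every notion between Markov Nash equilibrium and history-dependent coarse correlated equilibrium. For Markov equilibria we found the leading constant, and it is the same for independent learners as for a centralized oracle learner. Polynomial complexity returns if the kernel is Lipschitz in total variation, or if actions are observed and the agents use memory and public randomization.

For history-dependent equilibria, our two bounds differ in their dependence on $\beta$, and we do not know whether Corollary~\ref{cor} extends to them. Our algorithm also relies on resets and on signalling through costs. Whether simpler dynamics can attain the same rate is open.

\end{document}
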